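# Markov Extensions of Nonexpansive Mappings and Strong Convergence without Viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity terms are added to projection methods because the plain iterations may converge only weakly. We decide whether they are still needed for complete contractions of $L^2(\mu)$, the order-preserving mappings that are nonexpansive in every $L^q$ norm. First, we prove that every nonexpansive self-mapping of a separable real Hilbert space is, under one fixed isometric embedding, the restriction of a complete contraction of $L^2[0,1]$. Second, let $\mu$ be $\sigma$-finite. We prove that the Krasnoselskii–Mann iteration converges strongly for every complete contraction with a fixed point if and only if $\mu$ is purely atomic and its sufficiently small atoms have finite total mass. The same criterion governs the proximal point method and the gradient flow for nonlinear Dirichlet forms with a minimizer. We also give an explicit degenerate parabolic equation in the plane that is a convex gradient flow and has a solution converging weakly but not strongly.

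## 1. Introduction

Variational inequalities and fixed point problems in function spaces are usually solved by iteration. A basic question about any such iteration is whether it converges in norm.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $K:H\to H$. We write $VI(C,K)$ for the set of $a\in C$ such that $\langle Ka,b-a\rangle\ge0$ for all $b\in C$. The standard methods for this problem converge weakly under monotonicity assumptions, and in general no more is true. In 1975, Genel and Lindenstrauss [1] showed that the Krasnoselskii–Mann iteration can fail to converge strongly. Baillon [2] did the same for convex gradient flows, Güler [3] for the proximal point method, and Hundal [4] for alternating projections. Recently, Bauschke and Tung [5] treated Cesàro means of firmly nonexpansive iterates.

Moudafi [6] restored strong convergence by a viscosity term. Singh and Chandok [7] combined such a term with inertia, a self-adaptive step size and one projection per iteration. Their infinite-dimensional example is $Ka=\max\{0,a-\sin a\}$ on $L^2[0,1]$. It has much more structure than their analysis uses: for $0<\kappa\le1/2$, the mapping $I-\kappa K$ preserves order and is nonexpansive in every $L^q$ norm. Such mappings are the complete contractions of Bénilan and Crandall [8]. They include projections onto obstacle constraints and the resolvents of $p$-Laplacians and other nonlinear Dirichlet forms [9, 10]. Does this structure make the viscosity term unnecessary?

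Strong convergence is known for even convex functions, by Bruck [11], and for odd mappings, by Baillon et al. [12]. Without symmetry, Krengel et al. [13] proved weak convergence of averaged iterations for order-preserving $L^1$-nonexpansive operators that decrease the $L^\infty$ norm. Krengel and Lin [14] showed that Cesàro means of the iterates of such operators need not converge in norm. To our knowledge, the question has not been answered for averaged iterations or for gradient flows.

Our contributions are the following.

(i) Every nonexpansive self-mapping of a separable Hilbert space extends to a complete contraction of $L^2[0,1]$. Proximal mappings extend to proximal mappings, and projections to projections (Theorem 6). Thus every orbit of a nonexpansive mapping already occurs in this class.

(ii) We determine all $\sigma$-finite measure spaces on which complete contractions with a fixed point need no viscosity (Theorem 9). On $\ell^2$, nonexpansiveness in one further norm $\ell^p$, $1\le p<2$, suffices without any order assumption (Theorem 8).

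(iii) Baillon's phenomenon occurs for an explicit second-order degenerate parabolic equation on $\mathbb R^2$ (Theorem 13). In contrast, the Krasnoselskii–Mann iteration converges strongly for shift-invariant complete contractions of $L^2(\mathbb R^d)$ (Theorem 14).

Section 2 collects the tools and Section 3 contains the main results. Section 4 constructs the counterexamples, and Section 5 gives applications.

## 2. Preliminaries

All spaces are real, $(X,\mu)$ is $\sigma$-finite, and $L^2=L^2(\mu)$. The Hilbert norm is $\|\cdot\|$, while $\|\cdot\|_q$ may take the value $+\infty$. We write $P_C$ for the metric projection, $\rightharpoonup$ for weak convergence, and $s^+=\max\{s,0\}$.

A mapping $K$ is $\tau$-inverse strongly monotone ($\tau$-ism) if $\langle Ka-Kb,a-b\rangle\ge\tau\|Ka-Kb\|^2$ for all $a,b$. A mapping $J$ is firmly nonexpansive if it is $1$-ism, or equivalently if $2J-I$ is nonexpansive. It is *proximal* if $J=\operatorname{prox}_h=(I+\partial h)^{-1}$ for a proper lower semicontinuous convex function $h$.

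A *Krasnoselskii–Mann sequence* for $T$ satisfies
$$a_{n+1}=(1-\kappa_n)a_n+\kappa_nTa_n,\qquad \kappa_n\in[0,1],\quad \sum\kappa_n(1-\kappa_n)=\infty .$$
A *proximal point sequence* for $h$ satisfies $a_{n+1}=\operatorname{prox}_{\kappa_nh}a_n$, with $\kappa_n>0$ and $\sum\kappa_n=\infty$.

**Definition 1.** A mapping $T:L^2\to L^2$ is called

(i) *$q$-nonexpansive* if $\|Ta-Tb\|_q\le\|a-b\|_q$ for all $a,b$;

(ii) a *complete contraction* if, for all $a,b$ and all constants $c>0$,
$$\int(Ta-Tb-c)^+\,d\mu\le\int(a-b-c)^+\,d\mu;\tag{1}$$

(iii) *Markov*, when $\mu$ is a probability measure, if it preserves order, $T(a+c)=Ta+c$ for all constants $c$, and $\int Ta\,d\mu=\int a\,d\mu$.

We call a proper lower semicontinuous convex function $h$ on $L^2$ a *nonlinear Dirichlet form* if $\operatorname{prox}_{\kappa h}$ is a complete contraction for every $\kappa>0$. It need not be even.

**Lemma 2** (see [11, 15–18]). *The following hold in a Hilbert space $H$.*

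1. *A nonexpansive mapping from a subset of $H$ into $H$ extends to a nonexpansive self-mapping of $H$. The same holds for firmly nonexpansive mappings.*
2. *A self-mapping $T$ is proximal if and only if it is nonexpansive and cyclically monotone. In this case $T$ and $I-T$ are firmly nonexpansive gradients of convex functions.*
3. *Let $T$ be nonexpansive with $F=\operatorname{Fix}(T)\neq\emptyset$. If $a_n\rightharpoonup a$ and $a_n-Ta_n\to0$, then $a\in F$. As $\lambda\to\infty$, $(I+\lambda(I-T))^{-1}\to P_F$ pointwise. Every Krasnoselskii–Mann sequence converges weakly to some $z\in F$, with $a_n-Ta_n\to0$ and $P_Fa_n\to z$.*
4. *Let $h$ be proper, lower semicontinuous and convex, with a minimizer. Proximal point sequences converge weakly to minimizers, and $a_{n+1}-a_n\to0$. As $\kappa\downarrow0$, $\operatorname{prox}_{\kappa h}\to P_D$ pointwise, where $D=\overline{\operatorname{dom}h}$.*
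5. *For such $h$ and $a\in D$, the gradient flow is $\Phi_ta=\lim_n(\operatorname{prox}_{th/n})^na$. As $t\to\infty$, it converges weakly to a minimizer and its right derivative tends to zero. If $b$ is a $C^1$ curve with $b'+\partial h(b)\ni e$, where $e$ is continuous, then $\|\Phi_tb(0)-b(t)\|\le\int_0^t\|e\|$.*

The next two lemmas are standard; see [8, 19]. We include their short proofs.

**Lemma 3.**

1. *A mapping is a complete contraction if and only if it preserves order and is $q$-nonexpansive for all $1\le q\le\infty$.*
2. *Markov mappings are complete contractions.*
3. *Both classes are closed under composition, convex combinations and pointwise weak limits.*
4. *If $T$ belongs to either class, so does $(I+\lambda(I-T))^{-1}$ for $\lambda>0$. So does $P_{\operatorname{Fix}(T)}$ if $T$ has a fixed point.*

*Proof.* Inequality (1) gives order preservation. Adding it to its version with $a,b$ exchanged gives
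$$\int(|Ta-Tb|-c)^+\le\int(|a-b|-c)^+.$$
The cases $q=1,\infty$ follow at once. The others follow from $s^q=q(q-1)\int_0^\infty(s-c)^+c^{q-2}dc$.

Conversely, put $e=b+\min\{(a-b)^+,c\}$ and $d=(a-b-c)^+$. Then $Te\le Tb+c$ and $Ta\le T(e+d)$, so (1) follows from $\|T(e+d)-Te\|_1\le\|d\|_1$.

If $T$ is Markov, then $(Ta-Tb-c)^+\le T(\max\{a,b+c\})-T(b+c)$, and integration gives (1).

Part 3 is immediate for Markov mappings. For complete contractions it holds because $a\mapsto\int(a-c)^+$ is convex and lower semicontinuous. Finally, the resolvent at $a$ is the limit of $z_{k+1}=(a+\lambda Tz_k)/(1+\lambda)$, $z_0=a$. Thus part 4 follows from part 3 and Lemma 2(3). □

**Lemma 4.** *A proper lower semicontinuous convex $h$ is a nonlinear Dirichlet form if*
$$h(a-\psi(a-b))+h(b+\psi(a-b))\le h(a)+h(b)\tag{2}$$
*for all $a,b$ and all smooth $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$ and $0\le\psi'\le1$.*

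*Proof.* Let $a=\operatorname{prox}_{\kappa h}u$ and $b=\operatorname{prox}_{\kappa h}v$. The subgradient inequalities and (2) give $\langle a-b,\psi(a-b)\rangle\le\langle u-v,\psi(a-b)\rangle$. Let multiples of such $\psi$ increase to $1_{(c,\infty)}$. We obtain $\int(a-b-c)^+\le\int_{\{a-b>c\}}(u-v-c)$, which implies (1). □

Give $\Omega=\mathbb R^{\mathbb N}$ the product standard Gaussian measure, with expectation $\mathbb E$. This probability space is isomorphic to $[0,1]$ modulo null sets. The formula $(Wa)(\xi)=\sum_i a_i\xi_i$ defines a linear isometry $W:\ell^2\to L^2(\Omega)$. Let $\mathbb D$ be the Gaussian Sobolev space, a Hilbert space with squared norm $\mathbb Ef^2+\mathbb E\|\nabla f\|^2$.

**Lemma 5** (see [20, Section 1.2]). *For $b\in\ell^2$, $c\in\mathbb R$ and $f\in\mathbb D$,*
$$\nabla(Wb+c)=b,\qquad \mathbb E\langle b,\nabla f\rangle=\mathbb E[f\,Wb].$$
*If $\psi\in C^1(\mathbb R)$ has bounded derivative, then $\psi(f)\in\mathbb D$ and $\nabla\psi(f)=\psi'(f)\nabla f$.*

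## 3. Main Results

We begin with the extension theorem.

**Theorem 6.** *Let $H$ be a separable Hilbert space. There is a linear isometry $W:H\to L^2[0,1]$ such that every nonexpansive $T:H\to H$ admits a Markov mapping $\widehat T$ of $L^2[0,1]$ with*
$$\widehat TW=WT.\tag{3}$$
*If $T$ is proximal, $\widehat T$ can be chosen proximal. If $T$ is a metric projection onto a closed convex set, $\widehat T$ can be chosen to be one as well.*

*Proof.* We may take $H=\ell^2$: otherwise embed $H$ in $\ell^2$ and replace $T$ by $TP_H$. We work on $\Omega$ with the isometry $W$ above, and call a Markov mapping satisfying (3) a *lift* of $T$.

*Step 1: compositions and limits.* A composition of lifts is a lift of the composition. Suppose that $T_n\to T$ pointwise and that each $T_n$ has a lift. Since $\|\widehat T_nf\|\le\|f\|+\|T_n0\|$, we can define $\widehat Tf$ as the weak limit of $\widehat T_nf$ along a fixed free ultrafilter. This is a lift of $T$. Cyclic monotonicity passes to pointwise weak limits, so $\widehat T$ is proximal if all $\widehat T_n$ are.

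*Step 2: resolvents.* Let $B:H\to H$ be Lipschitz and strongly monotone. For $u\in L^2(\Omega)$, consider the equation
$$\mathbb E[fv]+\mathbb E\langle B(\nabla f),\nabla v\rangle=\mathbb E[uv]\qquad\text{for all }v\in\mathbb D.\tag{4}$$
The left side defines a Lipschitz, strongly monotone operator from $\mathbb D$ to its dual. Hence (4) has a unique solution $f=Mu\in\mathbb D$. Taking $v=1$ gives $\mathbb EMu=\mathbb Eu$, and uniqueness gives $M(u+c)=Mu+c$.

Let $u_1\le u_2$, $f_i=Mu_i$ and $d=f_1-f_2$. Choose a nondecreasing $\psi\in C^1$ with bounded derivative, zero on $(-\infty,0]$ and positive elsewhere. Subtract the two equations and test with $\psi(d)$:
$$\mathbb E[d\,\psi(d)]+\mathbb E\big[\psi'(d)\langle B(\nabla f_1)-B(\nabla f_2),\nabla f_1-\nabla f_2\rangle\big]\le0 .$$
Both terms are nonnegative, so $d\le0$. Thus $M$ is Markov.

If $a=b+Bb$, Lemma 5 shows that $f=Wb$ solves (4) with $u=Wa$. Hence $M$ lifts $(I+B)^{-1}$.

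Suppose also that $B=\nabla\beta$ with $\beta$ convex, and put $\Theta(f)=\frac12\mathbb Ef^2+\mathbb E\beta(\nabla f)$. By (4), $Mu$ minimizes $\Theta(f)-\langle f,u\rangle$ over $\mathbb D$. Thus
$$\langle Mu'-Mu,u\rangle\le\Theta(Mu')-\Theta(Mu)\qquad\text{for all }u,u'.$$
Summing around a cycle shows that $M$ is cyclically monotone, hence proximal.

*Step 3: firmly nonexpansive mappings.* Let $J=(I+R)/2$ with $R$ nonexpansive. For $0<s<1$, the mapping $J_s=(I+sR)/2$ is bijective by Banach's contraction principle. Put $B=J_s^{-1}-I$, so that $x=J_sa$ gives $Bx=(a-sRa)/2$. Writing $\Delta$ for the difference of the values at two points, we have
$$\langle\Delta Bx,\Delta x\rangle\ge\tfrac{1-s^2}{4}\|\Delta a\|^2,\qquad \tfrac{1-s}{2}\|\Delta a\|\le\|\Delta x\|\le\|\Delta a\|,\qquad\|\Delta Bx\|\le\|\Delta a\|.$$
So $B$ is Lipschitz and strongly monotone, and $J_s$ has a lift. Letting $s\uparrow1$ gives a lift of $J$.

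If $J$ is proximal, then $J_s=sJ+(1-s)I/2$ is the gradient of a strongly convex function, and $J_s^{-1}$ is the gradient of its conjugate. Thus $B$ is a monotone gradient. By Steps 1 and 2, the lift of $J$ is proximal.

*Step 4: nonexpansive mappings.* Let $V_1,V_2$ be the isometries of $\ell^2$ onto the odd and the even coordinates. The mappings $V_1$ and $V_2^*$ have the respective lifts
$$f\mapsto f(\xi_1,\xi_3,\dots),\qquad f\mapsto\mathbb E_\eta f(\eta_1,\xi_1,\eta_2,\xi_2,\dots).$$
Fix $N\ge2$, put $\alpha=\pi/(2N)$, and define
$$z_k(a)=(\cos\alpha)^k\big(\cos(k\alpha)V_1a+\sin(k\alpha)V_2Ta\big),\qquad0\le k\le N.$$
The addition formulas give
$$z_{k-1}(a)-z_k(a)=(\cos\alpha)^{k-1}\sin\alpha\,\big(\sin(k\alpha)V_1a-\cos(k\alpha)V_2Ta\big).$$
Therefore
$$\langle\Delta z_{k-1}-\Delta z_k,\Delta z_k\rangle=(\cos\alpha)^{2k-1}\sin\alpha\,\sin(k\alpha)\cos(k\alpha)\big(\|\Delta a\|^2-\|\Delta Ta\|^2\big)\ge0 .$$
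So $z_{k-1}(a)\mapsto z_k(a)$ is well defined and firmly nonexpansive. Extend it to a firmly nonexpansive $J_k:H\to H$. Then
$$V_2^*J_N\cdots J_1V_1=(\cos\alpha)^N\,T$$
has a lift. Since $(\cos(\pi/2N))^N\to1$, so does $T$.

*Step 5: projections.* Let $M$ lift $P_C$. Then $\operatorname{Fix}(M)\supset W(C)$, and
$$(I+\lambda(I-M))^{-1}W=W(I+\lambda(I-P_C))^{-1}.$$
Let $\lambda\to\infty$. By Lemmas 2(3) and 3(4), $P_{\operatorname{Fix}(M)}$ is a lift of $P_C$. □

**Remark 7.**

(1) For linear $T$, a lift is given by second quantization [21]. The rotation in Step 4 is a discrete form of the interpolation used in Gaussian comparison inequalities and in Alexander's work on Lipschitz mappings [22]. The test function argument in Step 2 is the usual one for divergence-form operators [8].

(2) Theorem 6 contains the Sudakov–Fernique inequality. Indeed, $\max_iWTa_i\le\widehat T(\max_iWa_i)$ for any finite family, and $\widehat T$ preserves expectations.

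(3) Applied to Hundal's example [4], it gives two intersecting closed convex subsets of $L^2[0,1]$ with Markov projections for which alternating projections fail to converge strongly.

(4) If $K$ is $\tau$-ism and $M$ lifts $I-2\tau K$, then $K'=(I-M)/(2\tau)$ is $\tau$-ism and $K'W=WK$. Moreover, $I-\kappa K'$ is Markov for $0\le\kappa\le2\tau$. So every run of the projection method for $VI(C,K)$ with such steps has an isometric copy made of Markov mappings.

We now turn to positive results. The decisive assumption concerns the measure.

**(A1)** The measure $\mu$ is purely atomic and, for some $m_0>0$, the atoms of mass less than $m_0$ have finite total mass.

Counting measure on a countable set satisfies (A1).

**Theorem 8.** *Assume (A1), and let $1\le p<2<r\le\infty$. Let each $T_n:L^2\to L^2$ be $q$-nonexpansive for $q=p,2,r$. Suppose that*
$$\sum\|a_{n+1}-T_na_n\|<\infty,\qquad a_{n+1}-a_n\to0,\qquad a_n\rightharpoonup z\in\bigcap_n\operatorname{Fix}(T_n).$$
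*Then $a_n\to z$ strongly. If the masses of the atoms are bounded away from zero, the assumption involving $r$ can be omitted.*

*Proof.* After a translation, $z=0$. Put $R=\sup\|a_n\|$. Weak convergence gives $a_n\to0$ on each atom.

First, $T_n$ is $q$-nonexpansive for every $q\in[p,2]$. To see this, fix $b\in L^2$ and a finite union $F$ of atoms. Consider $v\mapsto1_FT_n(b+v)$ on the functions supported in $F$. Its Jacobian is almost everywhere a contraction in the $p$-norm and the $2$-norm, hence in the $q$-norm by the Riesz–Thorin theorem. So this finite-dimensional Lipschitz mapping is $q$-nonexpansive. Take $v=1_F(a-b)$, let $F$ increase to $X$, and apply Fatou's lemma.

Given $\eta>0$, choose $m$ with $\sum_{n\ge m}\|a_{n+1}-T_na_n\|<\eta/2$. Choose $b_m$ supported on finitely many atoms with $\|b_m-a_m\|<\eta/2$, and put $b_{n+1}=T_nb_n$. For $n\ge m$,
$$\|a_n-b_n\|\le\eta,\qquad\|b_n\|_q\text{ is finite and nonincreasing for }q\in[p,2]\cup\{r\}.\tag{5}$$

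Next we claim that
$$\Lambda(\varphi)=\lim_n\int\varphi(|a_n|)\,d\mu$$
exists for every $\varphi\in C^1(\mathbb R)$ with compact support in $(0,\infty)$. Fix $q\in(p,2)$, and let $\pi_n$ be the image of the finite measure $|b_n|^q\mu$ under $\log|b_n|$. By (5), the integrals $\int e^{ts}d\pi_n(s)=\|b_n\|_{q+t}^{q+t}$ converge for all $t$ near $0$. Either the total masses tend to zero, or the continuity theorem for moment generating functions applies after normalization. In both cases $\pi_n$ converges weakly. Hence
$$\int\varphi(|b_n|)\,d\mu=\int\varphi(e^s)e^{-qs}\,d\pi_n(s)$$
converges. Since $|\varphi'(s)|\le c_\varphi s$ for $s\ge0$, we also have
$$\int\big|\varphi(|a_n|)-\varphi(|b_n|)\big|\,d\mu\le c_\varphi\,\eta\,(2R+\eta).$$
As $\eta$ is arbitrary, the claim follows.

Let $Y$ be the union of the atoms of mass at least $m_0$. We show that
$$\sup_Y|a_n|\to0.\tag{6}$$
Fix $\delta>0$ and an integer $L>R^2/(m_0\delta^2)$. Choose $C^1$ functions $\varphi_1,\dots,\varphi_L$ with values in $[0,1]$ and disjoint supports in $(\delta,2\delta)$, such that $\varphi_l=1$ on an interval $I_l$ of positive length. Chebyshev's inequality gives $\sum_l\Lambda(\varphi_l)\le R^2/\delta^2$, so $\Lambda(\varphi_l)<m_0$ for some $l$. Thus, for large $n$, the function $|a_n|$ takes no value in $I_l$ on $Y$. Moreover,
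$$\sup_Y|a_{n+1}-a_n|\le m_0^{-1/2}\|a_{n+1}-a_n\|\to0.$$
So there is $n_0$ after which the value of $|a_n|$ on an atom of $Y$ can neither enter nor jump over $I_l$. Each of these values tends to zero, so all of them lie below $I_l$ for $n\ge n_0$. This proves (6).

Finally, let $p'>2>r'$ be the conjugate exponents. By Hölder's inequality,
$$\|a_n\|^2\le R\eta+\|1_Ya_n\|_{p'}\|b_n\|_p+\|1_{X\setminus Y}a_n\|_{r'}\|b_n\|_r.$$
The second term tends to zero by (5), (6) and the $L^2$ bound. On $X\setminus Y$, which has finite measure, $a_n$ is bounded in $L^2$ and tends to zero pointwise. So it tends to zero in $L^{r'}$, and the third term vanishes in the limit too. Hence $\limsup\|a_n\|^2\le R\eta$ for every $\eta>0$.

If the masses are bounded away from zero, we can take $Y=X$, and $r$ is never used. □

**Theorem 9.** *For a $\sigma$-finite measure $\mu$, the following are equivalent.*

(a) *Condition (A1) holds.*

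(b) *For every complete contraction of $L^2(\mu)$ with a fixed point, every Krasnoselskii–Mann sequence converges strongly.*

(c) *For every nonlinear Dirichlet form on $L^2(\mu)$ with a minimizer, every proximal point sequence converges strongly.*

(d) *For every such form, every trajectory of the gradient flow converges strongly.*

*If (A1) fails, one form $h$ with $1$-Lipschitz gradient violates (c) and (d), and $I-\nabla h$ is a complete contraction violating (b).*

*Proof.* Assume (a). Statements (b) and (c) follow from Lemmas 2 and 3 and Theorem 8. For (d), the mapping $\Phi_1P_D$ is a complete contraction by Lemmas 2(4), 2(5) and 3(3). Theorem 8 shows that $\Phi_na$ converges strongly to a minimizer $z$. Since $\|\Phi_ta-z\|$ is nonincreasing, (d) follows.

The last assertion gives the converse implications. It is proved in Section 4. □

We apply these results to the method of [7] with its viscosity term deleted, under the following assumptions.

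**(A2)** $K$ is $\tau$-ism, $0<\kappa_1<2\tau$, and $P_C$ and $I-\kappa_1K$ are complete contractions.

**(A3)** The mappings $U_n$ are firmly nonexpansive complete contractions. They converge uniformly on bounded sets to a mapping $U$ with $\operatorname{Fix}(U)=\bigcap_n\operatorname{Fix}(U_n)$.

**(A4)** $F=\operatorname{Fix}(U)\cap VI(C,K)\ne\emptyset$, and $\{\varepsilon_n\}$ is positive and summable.

> **Algorithm 1.** Choose $\gamma>0$, $\nu\in(0,1)$ and $a_0,a_1\in L^2$. For $n\ge1$, compute
> $$c_n=a_n+\min\Big\{\gamma,\frac{\varepsilon_n}{\|a_n-a_{n-1}\|}\Big\}(a_n-a_{n-1}),\qquad b_n=P_C(c_n-\kappa_nKc_n),$$
> $$a_{n+1}=U_nb_n,\qquad\kappa_{n+1}=\min\Big\{\kappa_n,\frac{\nu\|c_n-b_n\|}{\|Kc_n-Kb_n\|}\Big\}.$$
> A quotient with denominator zero is read as $+\infty$.

**Corollary 10.** *Under (A1)–(A4), Algorithm 1 converges strongly to a point of $F$.*

*Proof.* We have $\|c_n-a_n\|\le\varepsilon_n$ and $\kappa_n\downarrow\kappa\ge\min\{\kappa_1,\nu\tau\}$. The mappings $P_C(I-\kappa_nK)$ are averaged, uniformly in $n$. So there is $\sigma>0$ such that, for $z\in F$,
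$$\|a_{n+1}-z\|^2\le(\|a_n-z\|+\varepsilon_n)^2-\sigma\|c_n-b_n\|^2-\|b_n-U_nb_n\|^2 .$$
Thus $\|a_n-z\|$ converges, and the last two terms tend to zero. It follows that $a_{n+1}-a_n$, $a_n-Ua_n$ and $a_n-P_C(I-\kappa K)a_n$ tend to zero. By Lemma 2(3) and Opial's lemma, $a_n$ converges weakly to a point of $F$. Now apply Theorem 8 to the complete contractions $T_n=U_nP_C(I-\kappa_nK)$. □

## 4. Examples

This section completes the proof of Theorem 9. Moving an orbit by many small, nearly lossless steps on separated time scales is an idea that goes back to [1, 2, 4]. We use it in the following form.

**Lemma 11.** *Let $D_k$ be closed convex subsets of a Hilbert space, each containing $0$, and let $P_k=P_{D_k}$. Let $\{w_k\}$ lie in the unit ball and have an orthonormal subsequence. Assume that*
$$w_k,\ P_kw_k\in D_j\quad(j<k),\qquad\sum_k\|P_kw_k-w_{k+1}\|\le\tfrac14.$$
*Then there are $\beta_k>0$ with $\sum\beta_k\le1$ such that $K=\sum\beta_k(I-P_k)$ has the following property. Whenever $\kappa_n\in(0,1]$ and $\sum\kappa_n=\infty$, none of the processes*
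$$a_{n+1}=a_n-\kappa_nKa_n,\qquad a_{n+1}=(I+\kappa_nK)^{-1}a_n,\qquad a'(t)=-Ka(t),\tag{7}$$
*started at $w_1$, converges strongly.*

*Proof.* Put $\eta_k=2^{-k-3}$. Choose $\beta_k>0$ and $t_k\ge1$ recursively so that
$$\sum\beta_k\le1,\qquad e^{-\beta_kt_k/2}\le\eta_k,\qquad(t_k+1)\sum_{j>k}\beta_j\le\eta_k .$$
The segment $y(\theta)=P_kw_k+\theta(w_k-P_kw_k)$, $0\le\theta\le1$, lies in the unit ball and in every $D_j$ with $j<k$. Also $P_ky(\theta)=P_kw_k$. Hence
$$Ky(\theta)=\beta_k\theta(w_k-P_kw_k)+e(\theta),\qquad\|e(\theta)\|\le\sum_{j>k}\beta_j .$$
Without $e$, a step of length $\kappa\le1$ in (7) multiplies $\theta$ by $1-\kappa\beta_k$, $(1+\kappa\beta_k)^{-1}$ or $e^{-\kappa\beta_k}$. Each factor is at most $e^{-\kappa\beta_k/2}$. The term $e$ changes the result of the step by at most $\kappa\sum_{j>k}\beta_j$, and all three step mappings are nonexpansive.

Suppose the process is within distance $d$ of $w_k$, and run it for a further time in $[t_k,t_k+1]$. It is then within
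$$d+2\eta_k+\|P_kw_k-w_{k+1}\|$$
of $w_{k+1}$. By induction, it passes within $1/2$ of each $w_k$ in turn. So every tail of the orbit has diameter at least $\sqrt2-1$. □

The mapping $T=I-K$ is a convex combination of projections. Hence it is proximal, and it fixes $0$.

**Example 1.** Let $e_i$ be the standard basis of $\ell^2$. For $i\ge1$, put $N=2^{i+3}$ and $\theta_l=l\pi/(2N)$. For $1\le l\le N$, let
$$D_{i,l}=\{a:\ a_i\sin\theta_l\le a_{i+1}\cos\theta_l\},\qquad w_{i,l}=\cos\theta_{l-1}\,e_i+\sin\theta_{l-1}\,e_{i+1}.$$
Enumerate the pairs $(i,l)$ lexicographically. Then $P_kw_k=\cos(\pi/2N)\,w_{k+1}$, and each $w_k$ lies in all earlier half-spaces. The errors sum to at most $\sum_i\pi^2/(8\cdot2^{i+3})<1/4$. Lemma 11 therefore gives a proximal mapping $T$ of $\ell^2$.

Let $\widehat T$ be a proximal lift of $T$. Then $W$ carries the three processes (7) for $I-T$ to those for $I-\widehat T$. So all three fail to converge strongly for the proximal complete contraction $\widehat T$ of $L^2[0,1]$.

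The mapping $T$ itself preserves order, because each $P_k$ is piecewise linear with nonnegative matrices. Thus order preservation cannot replace $p$-nonexpansiveness in Theorem 8.

**Example 2.** We next use small atoms. Repeated averaging can move a function with almost no loss, as in Komisarski's work on conditional expectations [23]. Here the averaging must come from constraints that all later states satisfy.

For $s\in\mathbb R$, let $Q_s$ be the projection of $L^2(\mathbb R)$ onto
$$E_s=\{a:\ a(x)\le a(2s-x)\text{ for almost every }x<s\}.$$
It replaces each pair $a(x),a(2s-x)$ that violates the inequality by its mean. This operation is Markov on a two-point space, so $Q_s$ is a complete contraction.

Call $a$ a *bump with centre $s'$* if it is a nonincreasing function of $|x-s'|$. Such a function belongs to $E_s$ for every $s\le s'$. If $s=s'+\delta/2$ with $\delta>0$, the opposite inequality holds for all $x<s$, and so
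$$Q_sa=\tfrac12\big(a+a(\cdot-\delta)\big).\tag{8}$$

For $i\ge1$, put $N_i=2^{4i+9}$. For $0\le l\le2N_i$, let $u_{i,l}$ be the density of $Z+B_l/N_i$. Here $Z$ is uniform on $[i,i+1]$, and $B_l$ is an independent binomial variable with parameters $l$ and $1/2$.

This density is a step function on the grid $\mathbb Z/N_i$, with values in $[0,1]$ and support in $[i,i+3]$. Its values form a convolution of two symmetric log-concave sequences. Hence it is a bump with centre $s_{i,l}=i+\frac12+l/(2N_i)$. By (8), $Q_{s_{i,l}}u_{i,l-1}=u_{i,l}$. Moreover,
$$\|u_{i,2N_i}-u_{i+1,0}\|^2\le\|u_{i,2N_i}-u_{i+1,0}\|_1\le2\,\mathbb E\Big|\frac{B_{2N_i}}{N_i}-1\Big|\le\sqrt{2/N_i}=4^{-i-2}.\tag{9}$$

Divide each $[i,i+1)$, $i\ge1$, into $N_i$ equal cells. Let $V\subset L^2(\mathbb R)$ consist of the functions that are constant on each cell and vanish on $(-\infty,1)$. All $u_{i,l}$ lie in $V$. For $1\le l\le2N_i$, put
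$$D_{i,l}=E_{s_{i,l}}\cap V,\qquad w_{i,l}=u_{i,l-1},$$
again in lexicographic order. The set $D_{i,l}$ is the fixed point set of the complete contraction $(Q_{s_{i,l}}+P_V)/2$. Its projection is therefore a complete contraction, by Lemma 3(4), and it maps $u_{i,l-1}$ to $u_{i,l}$.

The centres are nondecreasing, so the membership conditions of Lemma 11 hold. By (9), the errors sum to at most $1/4$. The functions $u_{i,0}=1_{[i,i+1]}$ are orthonormal. Applying Lemma 11 in $V$, we obtain a proximal complete contraction $T$ of $V$ for which all three processes (7), with $K=I-T$, fail to converge strongly.

*End of the proof of Theorem 9.* Suppose that (A1) fails.

If $\mu$ is not purely atomic, it has a nonatomic set $A$ of finite positive measure. There is a uniformly distributed variable on $A$, for the normalized measure. The square-integrable functions of this variable, extended by zero, form a subspace $V'\subset L^2(\mu)$. It is a copy of $L^2[0,1]$, up to a constant factor in the measure. Let $T$ be the lifted mapping of Example 1, acting on $V'$.

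If $\mu$ is purely atomic, choose disjoint finite families of atoms such that the $j$th family has total mass at least $1$ and all its atoms have mass below $1/j$. Split these families into infinitely many infinite groups. The masses in each group form a null sequence with divergent sum, so greedy selection realizes any positive number as a subsum. Hence $X$ contains disjoint sets whose measures are the lengths of the cells in Example 2. They span a copy $V'$ of $V$. Let $T$ be the mapping of Example 2, acting on $V'$.

In both cases $P_{V'}$ is a conditional expectation on a subset of $X$ and is zero elsewhere. It is a complete contraction by Jensen's inequality. Thus $T'=TP_{V'}$ is a cyclically monotone complete contraction of $L^2(\mu)$ fixing $0$. By Lemma 2(2), $I-T'=\nabla h$ for a convex $h$ with $1$-Lipschitz gradient and minimizer $0$. By Lemma 3(4), $h$ is a nonlinear Dirichlet form. For starting points in $V'$, the processes (7) for $I-T'$ and $I-T$ coincide. Hence (b), (c) and (d) all fail. □

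**Remark 12.** Corollary 10 fails on every $\sigma$-finite space violating (A1), for every summable $\{\varepsilon_n\}$. Take $C=L^2$, $U_n=I$, $\kappa_1\le1$ and $Ka=R\,\nabla h(a/R)$, with $h$ as above and the starting point multiplied by $R$. The steps $\kappa_n$ are bounded away from zero. Algorithm 1 stays within $\sum\varepsilon_n$ of the first process in (7) with the same steps. Every tail of that process has diameter at least a fixed positive multiple of $R$. For large $R$, the algorithm therefore does not converge strongly.

## 5. Applications

### 5.1. Application to Convex Minimization Problems

Consider on $\ell^2$ the energy of a countable network,
$$h(a)=\sum_{i,j}\varphi_{ij}(a_i-a_j)+\sum_i\varphi_i(a_i),$$
where all $\varphi_{ij},\varphi_i:\mathbb R\to[0,\infty]$ are convex and lower semicontinuous. Each term satisfies (2) by convexity. If $h$ has a minimizer, Theorem 9 shows that its proximal point sequences and gradient flow converge strongly. No symmetry, coercivity or bound on the degrees is needed.

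The corresponding statement for energies $\int\varphi(x,\nabla a)\,dx$ is false already in the plane. For $x,\zeta\in\mathbb R^2$, put $R_\sigma(x)=(-x_2,\,x_1-\sigma)$ and
$$\varphi(x,\zeta)=\frac12\int_0^\infty e^{-\sigma^3}\Big(\big[\operatorname{sgn}(x_2)\,R_\sigma(x)\cdot\zeta\big]^+\Big)^2d\sigma .$$
This integrand is convex and $C^1$ in $\zeta$. Let $h$ be the lower semicontinuous envelope in $L^2(\mathbb R^2)$ of $a\mapsto\int\varphi(x,\nabla a)\,dx$, defined initially on Schwartz functions. Its gradient flow is the $L^2$ realization of
$$\partial_ta=\operatorname{div}\nabla_\zeta\varphi(x,\nabla a).\tag{10}$$
Write $G_s(x)=\exp\big(-((x_1-s)^2+x_2^2)/2\big)$.

**Theorem 13.** *The function $h$ is a nonlinear Dirichlet form with minimizer $0$. The solution of (10) starting at $G_2$ converges weakly but not strongly in $L^2(\mathbb R^2)$.*

*Proof.* Convexity of $\varphi(x,\cdot)$ gives (2) for Schwartz functions, and (2) passes to the envelope. Also $h\ge0=h(0)$. So the first assertion and weak convergence follow from Lemmas 4 and 2(5).

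We have $\operatorname{div}R_\sigma=0$ and $R_\sigma\cdot\nabla G_s=(\sigma-s)x_2G_s$. For $s>0$, the flux is therefore the Schwartz vector field
$$F_s=\nabla_\zeta\varphi(x,\nabla G_s)=\int_s^\infty e^{-\sigma^3}(\sigma-s)\,x_2G_sR_\sigma\,d\sigma .$$
Convexity and integration by parts give the subgradient inequality for $-\operatorname{div}F_s$ at $G_s$ on Schwartz functions. It passes to the envelope, so $-\operatorname{div}F_s\in\partial h(G_s)$.

Put $m_j(s)=\int_s^\infty e^{-\sigma^3}(\sigma-s)^jd\sigma$. Since
$$R_\sigma\cdot\nabla(x_2G_s)=(x_1-s)G_s+(\sigma-s)(x_2^2-1)G_s,$$
we obtain
$$\operatorname{div}F_s=m_1(s)\,\partial_sG_s+m_2(s)(x_2^2-1)G_s .$$
Here $\|(x_2^2-1)G_s\|^2=\frac34\|G_0\|^2$. Integration by parts gives
$$m_2(s)\le\frac1{3s^2}\int_s^\infty3\sigma^2e^{-\sigma^3}(\sigma-s)^2d\sigma=\frac{2m_1(s)}{3s^2}.$$

Let $s'(t)=m_1(s(t))$ and $s(0)=2$. Since $m_1$ is positive, smooth and bounded on $[2,\infty)$, the solution is global and $s(t)\to\infty$. Lemma 2(5), applied to $b(t)=G_{s(t)}$, yields
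$$\|\Phi_tG_2-G_{s(t)}\|\le\|G_0\|\int_2^\infty\frac{m_2(s)}{m_1(s)}\,ds\le\frac{\|G_0\|}{3}.$$
As $|s-s'|\to\infty$, we have $\|G_s-G_{s'}\|\to\sqrt2\,\|G_0\|$. Thus the trajectory is not Cauchy. □

### 5.2. Application to Signal Processing Problems

Theorem 8 covers sampled signals in $\ell^2(\mathbb Z^d)$. For continuous signals (A1) fails, but shift invariance of the filter can replace it. Let $S_y$ denote translation by $y\in\mathbb R^d$.

**Theorem 14.** *Let $T$ be a nonexpansive mapping of $L^2(\mathbb R^d)$ that commutes with all translations and is $p$-nonexpansive for some $p\in[1,2)$. Then every Krasnoselskii–Mann sequence for $T$ converges strongly.*

*Proof.* The function $T0$ is translation invariant, so $T0=0$. For fixed parameters, the starting points with strongly convergent orbits form a closed set. We may therefore assume $a_1\in L^p$. Let $z$ be the weak limit. Then $d_n=a_n-z$ is bounded in $L^p$.

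Since $P_{\operatorname{Fix}(T)}a_n\to z$ and $d_n\rightharpoonup0$, the projection inequality gives
$$\limsup_n\langle d_n,q_n\rangle\le0\quad\text{for every bounded sequence }q_n\in\operatorname{Fix}(T).\tag{11}$$

We claim that $S_{y_n}d_n\rightharpoonup0$ for every sequence $\{y_n\}$. Pass to a subsequence along which $S_{y_n}d_n\rightharpoonup w$ and either $y_n$ converges or $|y_n|\to\infty$. In the first case $w=0$. In the second, $S_{y_n}a_n\rightharpoonup w$, so $w\in\operatorname{Fix}(T)$ by Lemma 2(3). Taking $q_n=S_{-y_n}w$ in (11) gives $\|w\|^2\le0$.

It follows that $\|\rho*d_n\|_\infty\to0$ for every mollifier $\rho$. The $L^p$ bound then gives $\|\rho*d_n\|\to0$. Finally, $\|S_ya_n-a_n\|\le\|S_ya_1-a_1\|$ for all $n$. So $\sup_n\|\rho*d_n-d_n\|$ tends to zero as the support of $\rho$ shrinks. Hence $d_n\to0$. □

## 6. Conclusion

On $L^2[0,1]$, complete contractions reproduce the dynamics of every nonexpansive mapping of a separable Hilbert space, so this structure cannot replace viscosity there. Among $\sigma$-finite spaces, it does so exactly when the measure is purely atomic and its sufficiently small atoms have finite total mass.

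In Theorem 13, strong convergence fails because the solution escapes to infinity. This leaves a question. On a bounded domain of $\mathbb R^d$, can the gradient flow of a degenerate convex energy $\int\varphi(x,\nabla a)\,dx$ with a minimizer converge only weakly?
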